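\documentclass[preprint,11pt,authoryear]{elsarticle}
\usepackage{lmodern}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\kb}{\bar k}
\allowdisplaybreaks

\begin{document}

\begin{frontmatter}

\title{\textbf{Sharp Thresholds for Detecting Cross-Sectional Dependence in Clustered Data}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Within-cluster dependence is classified by the growth of the largest eigenvalue of the error covariance matrix. We determine when this growth can be detected if every cluster has its own unrestricted covariance matrix. Consider a Gaussian regression with clusters of size of order $N$, each observed for $T\ge1$ periods, and test a bounded largest eigenvalue against one of size $N^\beta$. The threshold for detection with polynomially many clusters is $\beta=1/T$. It falls to $\beta=1/(2T+1)$ if the clusters have the same average error variance. Above the threshold, a cumulant test on residual sums of squares is rate optimal. Below it, every test needs a number of clusters exponential in a power of $N$. With a common average variance we locate the transition up to its exact constant. In a single cross-section, crossing that constant raises the required number of clusters from order $N$ to $\exp(N^{1/3+o(1)})$.
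\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Cluster-robust inference leaves the covariance matrix of each cluster unspecified \citep{cameron2015}, but the behavior of estimators in large clusters depends on how strongly the errors are correlated \citep{hansen2019}. The usual measure of this strength is the largest eigenvalue of the covariance matrix. Dependence is called weak if this eigenvalue is bounded, strong if it is proportional to the number of units, and semi-strong in between \citep{chudik2011,basak2018}. \citet{dey2026} pose the problem of testing weak against non-weak dependence in a clustered cross-section. They regress normalized squared cluster scores on cluster sizes. Their test requires unequal sizes, and they assume that the score variances inherit the growth of the largest eigenvalue. This leaves open whether the eigenvalue hypothesis itself can be tested, at which strengths, and with how many clusters.

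Earlier work does not settle this question. The weak dependence test of \citet{pesaran2015} and the exponent estimator of \citet{bailey2016} use cross-sectional averages in a panel, and \citet{fortin2022} test for factors in one short panel. \citet{ibragimov2016} and \citet{mackinnon2023} test a specified finer level of clustering. The closest impossibility result is due to \citet{kojevnikov2023}, who show that one large cluster prevents consistent estimation of the long-run variance. That obstacle disappears when there are many clusters of comparable size. In high-dimensional statistics, \citet{cai2013} and \citet{onatski2013} study detection against a spherical null, and \citet{diakonikolas2021} show that contamination makes covariance testing harder. The closest positive results are those of \citet{li2014} and \citet{kong2017}, who estimate the trace of the $k$-th power of a covariance matrix without bias from $k$ observations. These papers concern repeated draws with one covariance matrix. For populations of heterogeneous scalar parameters, each observed a few times, \citet{tian2017} pool moment estimates across units.

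We determine the number of clusters needed in the Gaussian model, both for a cross-section ($T=1$) and for any fixed number $T$ of periods. Let the clusters have size of order $N$, and let the largest eigenvalue under the alternative be at least $N^\beta$, with $0<\beta<1$. The boundary between polynomially and exponentially many clusters is
\[
\beta=\frac1T\quad\text{in general},\qquad\qquad
\beta=\frac1{2T+1}\quad\text{under a common average variance}.
\]
Thus, in a cross-section with unrestricted heteroskedasticity, no exponent below one can be detected uniformly with polynomially many clusters. A common average variance moves the boundary to $1/3$. Above the boundary we give an optimal test, which allows equal cluster sizes and does not restrict the eigenvectors. The obstacle below the boundary is heterogeneity. If all clusters shared one covariance matrix, the sample covariance matrix of $O(N)$ clusters would detect every $\beta>0$.

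Section~\ref{sec:method} sets out the model, the test and the main theorems. Section~\ref{sec:illustration} evaluates the bounds in a few cases, and Section~\ref{sec:conclusion} concludes. All proofs are in the Appendix.

\section{Methodology}\label{sec:method}

\subsection{Model and dependence structure}

Cluster $g$ has $N_g$ units and is observed for a fixed number $T\ge1$ of periods:
\begin{equation}\label{eq:model}
Y_{gt}=X_{gt}\theta+\epsilon_{gt},\qquad g=1,\dots,G,\quad t=1,\dots,T.
\end{equation}
Here $Y_{gt},\epsilon_{gt}\in\mathbb R^{N_g}$, and the unknown vector $\theta$ has fixed dimension.

\begin{assumption}\label{as:errors}
The vectors $\epsilon_{gt}\sim\mathcal N(0,\Omega_g)$ are independent across $g$ and $t$. For constants $0<c_0<1<C_0$, the eigenvalues of $\Omega_g$ are at least $c_0$ and its diagonal entries are at most $C_0$.
\end{assumption}

\begin{assumption}\label{as:design}
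The regressors are non-random. For constants $0<c_x\le C_x$ and $C_N\ge1$, we have $c_xN_gI\preceq\sum_tX_{gt}'X_{gt}\preceq C_xN_gI$ and $N\le N_g\le C_NN$.
\end{assumption}

\begin{assumption}\label{as:trace}
All clusters have the same average error variance, normalized to one: $\tr\Omega_g=N_g$.
\end{assumption}

\emph{Model 1} consists of Assumptions~\ref{as:errors} and \ref{as:design}. For $T=1$, it is a Gaussian submodel of the one defined by Assumptions 1 and 2 of \citet{dey2026}. \emph{Model 2} adds Assumption~\ref{as:trace}, which still permits heteroskedasticity within clusters. In Model $r\in\{1,2\}$, put
\begin{equation}\label{eq:km}
\kb=r(T+1)-1,\qquad m=T+r-1 .
\end{equation}
Thus $(\kb,m)=(T,T)$ in Model 1, and $(\kb,m)=(2T+1,T+1)$ in Model 2.

For a given constant $L>1$, we test
\[
H_0:\ \lambda_{\max}(\Omega_g)\le L\ \text{ for all }g
\qquad\text{against}\qquad
H_1:\ \lambda_{\max}(\Omega_g)\ge\lambda\ \text{ for all }g .
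\]

\begin{definition}\label{def:G}
Fix $\alpha\in(0,1)$ and, for each $N$, a sequence of cluster sizes and regressors satisfying Assumption~\ref{as:design}. The \textbf{risk} of a test is its largest type I error probability plus its largest type II error probability, over all $\theta$ and all $\Omega_1,\dots,\Omega_G$ in the model. The \textbf{required number of clusters} $G^*$ is the least $G$ for which some test has risk at most $\alpha$.
\end{definition}

All statements are for sufficiently large $N$. The letters $c$ and $C$ denote positive constants that may depend on the fixed parameters, but not on $N$, $G$ or the $\Omega_g$. We write $a\asymp b$ if $c\le a/b\le C$.

\subsection{Cumulants and proposed test}

The $j$-th cumulant of $Q_{gt}=\|\epsilon_{gt}\|^2$ is $2^{j-1}(j-1)!\tr\Omega_g^j$. Under $H_0$, $\tr\Omega_g^j=O(N)$, while under $H_1$ it is at least $\lambda^j$. We therefore estimate cumulants within each cluster and average them across clusters.

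Let $\hat\theta$ be the pooled least squares estimator, and put $\hat Q_{gt}=\|Y_{gt}-X_{gt}\hat\theta\|^2$. Define $Z_g=(Z_{g1},\dots,Z_{gT})'$ by
\[
Z_{gt}=\hat Q_{gt}-\frac1T\sum_{u=1}^T\hat Q_{gu}\quad\text{(Model 1)},\qquad
Z_{gt}=\hat Q_{gt}-N_g\hat\sigma^2\quad\text{(Model 2)},
\]
where $\hat\sigma^2=\sum_{g,t}\hat Q_{gt}/(T\sum_gN_g)$. For $2\le j\le\kb$ and $z\in\mathbb R^T$, let
\begin{align*}
h_j(z)&=\frac1{2^{j-1}j!}\operatorname{Re}\Big(\sum_{t=1}^je^{2\pi\ii t/j}z_t\Big)^j&&\text{(Model 1)},\\
h_j(z)&=\frac1{2^{j-1}(j-1)!}\sum_{\{B_1,\dots,B_l\}}(-1)^{l-1}(l-1)!\prod_{t=1}^lz_t^{|B_t|}&&\text{(Model 2)}.
\end{align*}
The last sum is over partitions of $\{1,\dots,j\}$ without singletons, with blocks ordered by their least elements. Such a partition has $l\le T$ blocks, because $j\le2T+1$. These are unbiased cumulant estimators of the classical kind \citep{halmos1946}. In Model 2, $h_2(z)=z_1^2/2$ and $h_3(z)=z_1^3/8$.

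Fix $k$ with $2\le k\le\kb$, and define
\[
\hat t_j=\frac1G\sum_{g}h_j(Z_g),\qquad
\hat\rho=\Big(\frac1G\sum_g\|Z_g\|^{2k}\Big)^{\frac1{2k}},\qquad
\rho=\Big(\frac1G\sum_g(\tr\Omega_g^2)^k\Big)^{\frac1{2k}} .
\]

\begin{lemma}\label{lem:est}
In either model there is a constant $M\ge1$, not depending on $L$, with the following property. If $G\ge M$, then with probability at least $1-\alpha/2$,
\[
\frac\rho M\le\hat\rho\le M\rho
\qquad\text{and}\qquad
\Big|\hat t_j-\frac1G\sum_g\tr\Omega_g^j\Big|\le\frac{M\rho^j}{\sqrt G}\quad\text{for }2\le j\le k.
\]
\end{lemma}

Let $\rho_0=(C_0C_NLN)^{1/2}$, which bounds $\rho$ under $H_0$. The proposed test rejects $H_0$ if
\begin{equation}\label{eq:test}
\hat t_k>\rho_0^2L^{k-2}+M\rho_0^k/\sqrt G\qquad\text{or}\qquad\hat\rho>M\rho_0 .
\end{equation}
The second condition catches alternatives under which $\hat t_k$ is too noisy.

\begin{proposition}\label{prop:test}
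For $G\ge M$, the test \eqref{eq:test} has size at most $\alpha/2$. Its power is at least $1-\alpha/2$ whenever
\[
\frac1G\sum_g\lambda_{\max}(\Omega_g)^k>\rho_0^2L^{k-2}+\frac{2M^{2k+1}\rho_0^k}{\sqrt G}.
\]
\end{proposition}

Only an average over clusters appears in this condition. The proposition therefore also covers alternatives in which only a fraction of the clusters, possibly a vanishing one, is non-weak.

\subsection{Detection thresholds and optimality}

The test \eqref{eq:test} needs $\lambda^k$ to exceed a multiple of $N$ for some $k\le\kb$. Our main result shows that no use of the full data can improve on the resulting exponent with polynomially many clusters.

\begin{theorem}\label{thm:main}
Consider Model 1 or Model 2, with $\kb$ and $m$ as in \eqref{eq:km}. Let $\lambda=N^\beta$, where $0<\beta<1$.
\begin{enumerate}
\item[(a)] Suppose $\beta>1/\kb$, and put $k=\lfloor1/\beta\rfloor+1$. The test \eqref{eq:test} has risk at most $\alpha$ once $G\ge C\max\{1,N^{k(1-2\beta)}\}$. If $1/\beta$ is not an integer, this order is optimal:
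\[
G^*\asymp\max\{1,N^{k(1-2\beta)}\}.
\]
\item[(b)] Suppose $\beta<1/\kb$. Then
\[
\log G^*\ge cN^{1-m\beta}.
\]
In Model 1, and in Model 2 with odd $T$, also $\log G^*\le CN^{1-m\beta}\log N$. In Model 2 with even $T$, this upper bound holds with $T$ in place of $m$.
\end{enumerate}
\end{theorem}

In Model 2, the change from (a) to (b) occurs within an arbitrarily small constant factor in $\lambda$. For $k\ge2$, define
\begin{equation}\label{eq:tau}
\tau_k=(1-c_0)(L-1)\Big(\frac{L-c_0}4\Big)^{k-2}.
\end{equation}

\begin{theorem}\label{thm:sharp}
Consider Model 2 with $N_g=N$ for all $g$. Let $\lambda=(\tau N)^{1/(2T+1)}$ for a fixed $\tau>0$.
\begin{enumerate}
\item[(a)] If $\tau>\tau_{2T+1}$, then $G^*\asymp N^{2T-1}$.
\item[(b)] If $\tau<\tau_{2T+1}$, then $G^*\ge\exp\big(cN^{T/(2T+1)}\big)$.
\end{enumerate}
\end{theorem}

The same arguments show which degrees of semi-strong dependence can be told apart.

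\begin{corollary}\label{cor:ab}
In either model, replace $L$ by $N^a$ and let $\lambda=N^b$, where $0<a<b<1$. If $b>a+(1-a)/\kb$, then $G^*\le N^C$. If $b<a+(1-a)/\kb$, then $G^*\ge\exp(N^c)$.
\end{corollary}

The lower bounds compare two priors, as in the moment-matching arguments of \citet{lepski1999} and \citet{cai2011}. With random eigenvectors, the law of a cluster is described by the series $\exp\{\sum_j\tr(\Omega^j)p_j(s)/(2j)\}$, where $p_j(s)=\sum_{t=1}^Ts_t^j$. A bounded spectrum cannot reproduce the high-order traces of a spectrum with a large eigenvalue. In $T$ variables, however, every $p_j$ with $j>\kb$ is a polynomial in $p_r,\dots,p_{\kb}$. Variation of the low-order traces \emph{across} weakly dependent clusters can therefore imitate a large eigenvalue \emph{within} each cluster. The main work is to carry out this imitation with nonnegative probabilities and exponential accuracy.

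\begin{remark}\label{rem:scores}
Theorem~\ref{thm:main} does not conflict with the consistency result of \citet{dey2026}. Their Assumption 3 ties the score variances to $\lambda_{\max}(\Omega_g)$, and the theorem shows that some additional restriction is unavoidable. The leading eigenvectors in our lower bounds are uniformly distributed, so they are typically almost orthogonal to the regressors. The bounds limit classification by eigenvalues. They do not limit inference on $\theta$.
\end{remark}

\begin{remark}\label{rem:exponent}
The alternatives used for Theorem~\ref{thm:main}(b) have $\lambda_{\max}(\Omega_g)\asymp N^\beta$ in every cluster. Hence, with polynomially many clusters, the exponent cannot be estimated uniformly to any accuracy better than $1/(2\kb)$, even when it is common to all clusters.
\end{remark}

\begin{remark}\label{rem:gauss}
The lower bounds hold in every larger model. In Model 1, the threshold $1/T$ does not rely on normality when $\theta$ is known. For $k\le T$, the cycle statistic $(\epsilon_{g1}'\epsilon_{g2})(\epsilon_{g2}'\epsilon_{g3})\cdots(\epsilon_{gk}'\epsilon_{g1})$ of \citet{li2014} and \citet{kong2017} has mean $\tr\Omega_g^k$, and its variance is $O(N^{2k})$ under bounded fourth moments.

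In Model 2, some distributional restriction is needed. Let $T=1$ and $\epsilon=\sqrt{1-c_0}\,fv+\sqrt{c_0}\,u$, where $v\in\{\pm1\}^N$, $f$ is a random sign, and $u\sim\mathcal N(0,I)$ is independent of $f$. For each $v$, this vector is strongly dependent with unit variances. If $v$ is drawn uniformly, its entries are independent.
\end{remark}

\section{Illustration}\label{sec:illustration}

Table~\ref{tab:orders} evaluates Theorem~\ref{thm:main} at four exponents. One period under a common average variance has the same threshold as three periods without it.

\begin{table}[htbp]
\centering
\caption{Order of the required number of clusters.}\label{tab:orders}
\begin{tabular}{ccccccc}
\toprule
Model & $T$ & Threshold & $\beta=0.6$ & $\beta=0.4$ & $\beta=0.3$ & $\beta=0.15$\\
\midrule
1 & 1 & $1$ & $\exp(N^{0.4})$ & $\exp(N^{0.6})$ & $\exp(N^{0.7})$ & $\exp(N^{0.85})$\\
1 & 2 & $1/2$ & $1$ & $\exp(N^{0.2})$ & $\exp(N^{0.4})$ & $\exp(N^{0.7})$\\
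1 & 3 & $1/3$ & $1$ & $N^{0.6}$ & $\exp(N^{0.1})$ & $\exp(N^{0.55})$\\
2 & 1 & $1/3$ & $1$ & $N^{0.6}$ & $\exp(N^{0.4})$ & $\exp(N^{0.7})$\\
2 & 3 & $1/7$ & $1$ & $N^{0.6}$ & $N^{1.6}$ & $N^{4.9}$\\
\bottomrule
\end{tabular}

\smallskip
\footnotesize\textit{Note:} The entries are theoretical orders. An entry $\exp(N^x)$ means $cN^x\le\log G^*\le CN^x\log N$.
\end{table}

For Theorem~\ref{thm:sharp}, take a cross-section in Model 2 with $c_0=1/2$ and $L=3$, so that $\tau_3=5/8$. An eigenvalue of size $(0.63N)^{1/3}$ can be detected from order $N$ clusters. An eigenvalue of size $(0.62N)^{1/3}$ requires $\exp(N^{1/3+o(1)})$ clusters, where the upper bound comes from Proposition~\ref{prop:expupper}.

\section{Conclusion}\label{sec:conclusion}

We have determined when the eigenvalue classification of within-cluster dependence can be recovered from Gaussian data. The threshold exponent is $1/T$ under unrestricted heteroskedasticity and $1/(2T+1)$ under a common average variance. Above it, residual sums of squares give a rate-optimal test, including in balanced designs. Below it, heterogeneous weak dependence is almost indistinguishable from semi-strong dependence.

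The critical values in \eqref{eq:test} are chosen to establish rates and would need calibration in applications. For even $T$ in Model 2, our bounds determine the threshold but not the power of $N$ in $\log G^*$ below it. Our lower bounds allow any $C_0>1$, but they do not cover the smaller model in which all individual variances are exactly equal.

\appendix
\section{Proofs}\label{app:proofs}
\setcounter{lemma}{0}\renewcommand{\thelemma}{A.\arabic{lemma}}
\setcounter{proposition}{0}\renewcommand{\theproposition}{A.\arabic{proposition}}

\subsection*{Upper bounds}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:est}}]
All $O_P$ terms below are uniform in $N$, $G$, $\theta$ and the $\Omega_g$. Put $v_g=\tr\Omega_g^2$. For an array $y=(y_g)$, write $\langle y\rangle=(G^{-1}\sum_g\|y_g\|^{2k})^{1/(2k)}$. Let $\tilde Z_g$ be $Z_g$ with $\hat Q_{gt}$ replaced by $Q_{gt}$ and $\hat\sigma^2$ by one.

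\medskip\noindent\emph{Step 1: Known errors.}
We have $\E h_j(\tilde Z_g)=\tr\Omega_g^j$. In Model 2, this is the formula for a cumulant in terms of central moments. In Model 1, the centering cancels in $h_j$. The cumulants of $\sum_{t\le j}e^{2\pi\ii t/j}Q_{gt}$ of order below $j$ vanish, so its $j$-th moment is $j$ times the $j$-th cumulant of $Q_{g1}$.

Since $\tr\Omega_g^j\le v_g^{j/2}$ for $j\ge2$, the cumulants also give $\E\|\tilde Z_g\|^{2k}\le Cv_g^k$. Thus $\langle\tilde Z\rangle=O_P(\rho)$, and the variance of $G^{-1}\sum_gh_j(\tilde Z_g)$ is at most $C\rho^{2j}/G$.

A quadratic polynomial $P$ in Gaussian variables satisfies $\PP\{|P|\le\eta(\E P^2)^{1/2}\}\le C\sqrt\eta$, with $C$ absolute \citep{carbery2001}. Since $\E\tilde Z_{g1}^2\ge v_g$, we get $\PP(|\tilde Z_{g1}|\le\eta\sqrt{v_g})\le C\sqrt\eta$. By Markov's inequality, with probability at least $1-2C\sqrt\eta$, the clusters in which this event occurs carry at most half of $\sum_gv_g^k$. In that case $\langle\tilde Z\rangle\ge\eta\rho/2$.

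\medskip\noindent\emph{Step 2: Estimation error.}
Since $\lambda_{\max}(\Omega_g)\le v_g^{1/2}$, Assumption~\ref{as:design} gives
\[
\E\|\hat\theta-\theta\|^2\le\frac{C\rho}{NG},\qquad
\E\|X_{gt}'\epsilon_{gt}\|^{2k}\le C(Nv_g^{1/2})^k .
\]
Now $\hat Q_{gt}-Q_{gt}=-2(\hat\theta-\theta)'X_{gt}'\epsilon_{gt}+\|X_{gt}(\hat\theta-\theta)\|^2$. Hence $\langle\hat Q-Q\rangle=O_P(\rho/\sqrt G)$. In Model 2, this and Chebyshev's inequality give $N(\hat\sigma^2-1)=O_P(\rho/\sqrt G)$. In both models, therefore, $\langle Z-\tilde Z\rangle=O_P(\rho/\sqrt G)$.

Together with Step 1, this proves the bounds on $\hat\rho=\langle Z\rangle$ once $G$ exceeds a constant. As $h_j$ is a homogeneous polynomial of degree $j$, H\"older's inequality gives
\[
\frac1G\sum_g|h_j(Z_g)-h_j(\tilde Z_g)|\le C\langle Z-\tilde Z\rangle\big(\langle Z\rangle+\langle\tilde Z\rangle\big)^{j-1}=O_P(\rho^j/\sqrt G).\qedhere
\]
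\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:test}}]
Work on the event in Lemma~\ref{lem:est}. Under $H_0$, we have $\rho\le\rho_0$ and $\tr\Omega_g^k\le\rho_0^2L^{k-2}$, so the test accepts. Under the stated alternative, suppose that $\hat\rho\le M\rho_0$. Then $\rho\le M^2\rho_0$, and
\[
\hat t_k\ge\frac1G\sum_g\lambda_{\max}(\Omega_g)^k-\frac{M^{2k+1}\rho_0^k}{\sqrt G}.
\]
The first inequality in \eqref{eq:test} follows.
\end{proof}

\begin{proposition}\label{prop:expupper}
Consider Model 1, or Model 2 with odd $T$. If $\lambda\to\infty$ and $\lambda^m\le N$, then $\log G^*\le C(N/\lambda^m)\log N$.
\end{proposition}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:expupper}}]
First suppose that $\theta$ is known. In Model 1, let $\zeta_1,\dots,\zeta_T$ be the $T$-th roots of unity, and put $V_g=\frac12\sum_t\zeta_tQ_{gt}$. In Model 2, define the $\zeta_t$ by $\prod_t(1-\zeta_tx)=\sum_{j=0}^T(-x)^j/j!$, and put $V_g=\frac12(\sum_t\zeta_tQ_{gt}-N_g)$. If $\lambda_i$ are the eigenvalues of $\Omega_g$, then for small $x$,
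\[
\E e^{xV_g}=\prod_i\{1-\psi(\lambda_ix)\}^{-1/2}.
\]
Here $\psi(x)=x^T$ in Model 1. In Model 2, since $T$ is odd,
\[
\psi(x)=1-e^x\sum_{j=0}^T\frac{(-x)^j}{j!}=\int_0^x\frac{e^yy^T}{T!}\,dy .
\]
In both cases, $\psi$ has nonnegative Taylor coefficients and leading term $ax^m$ with $a>0$. The coefficient of $y^j$ in $(1-y)^{-1/2}$ is at least $2^{-j}$. Hence, for $d=mj$,
\[
\E V_g^d/d!\ge(a\lambda^m/2)^j\qquad\text{under }H_1 .
\]
Under $H_0$, evaluate the generating function at $x=(8/a)^{1/m}/\lambda$. This gives
\[
\E V_g^d/d!\le x^{-d}\{1-\psi(Lx)\}^{-N_g/2}\le(a\lambda^m/8)^je^{CN/\lambda^m}\le(a\lambda^m/4)^j
\]
for $j=\lceil C'N/\lambda^m\rceil$ with $C'$ large. The two bounds differ by at least one. Minkowski's inequality gives $(\E Q_{gt}^{2d})^{1/(2d)}\le Cd\tr\Omega_g$, so $\E|V_g^d/d!|^2\le(CN)^{2d}$. By Chebyshev's inequality, thresholding the average of $\operatorname{Re}V_g^d/d!$ over $G_1=\lceil N^{Cd}\rceil$ clusters has risk tending to zero.

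If $\theta$ is unknown, estimate it from $G_2=N^2G_1$ further clusters, so that $\E\|\hat\theta-\theta\|^2\le C/G_2$. Given $\hat\theta$, the Kullback--Leibler divergence between the laws of the residuals and of the errors in the first $G_1$ clusters is at most $CG_1N\|\hat\theta-\theta\|^2$. Its expectation is $O(1/N)$. By Pinsker's inequality, using residuals changes the risk by $o(1)$.
\end{proof}

\subsection*{Lower bounds}

We take $\theta=0$ and construct priors for one cluster, writing $N$ for its size. A \emph{spectrum} is a list $\Lambda$ of $N$ numbers, also viewed as a diagonal matrix. It is \emph{admissible} if its entries lie in $[c_0,5\lambda]$ and $\tr\Lambda\le N(1+C_0)/2$, with $\tr\Lambda=N$ in Model 2. Its \emph{Gram matrix} is $W=\Xi'\Lambda\Xi$, where $\Xi$ is an $N\times T$ standard Gaussian matrix. With $p_j(s)=\sum_{t=1}^Ts_t^j$, define
\begin{equation}\label{eq:Phi}
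\Phi_\Lambda(s)=\prod_{i=1}^N\prod_{t=1}^T(1-\lambda_is_t)^{-1/2}=\exp\Big\{\sum_{j\ge1}\frac{\tr\Lambda^j}{2j}\,p_j(s)\Big\}.
\end{equation}
The series is valid when $\max_{i,t}|\lambda_is_t|<1$. If $S$ is real symmetric with eigenvalue vector $y$, then $\E\exp\{\ii\tr(SW)/2\}=\Phi_\Lambda(\ii y)$.

\begin{lemma}\label{lem:reduction}
For each cluster, take two priors on admissible spectra, one with largest entry at most $L$ and one with largest entry at least $\lambda$. Draw the clusters independently, and let $\Delta$ be the total variation distance between the two joint laws of the Gram matrices. Every test has risk at least $1-\Delta-CGNe^{-cN/\lambda}$.
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:reduction}}]
Let $\Omega=U\Lambda U'$, where $U$ is an independent Haar orthogonal matrix. The error matrix can be written as $U\Lambda^{1/2}\Xi$. Given $(\Lambda,\Xi)$, it is uniform on $\{E:E'E=W\}$. Its conditional law given $W$ is thus the same under both priors, and the two laws of the data are at distance $\Delta$.

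Only the bound on the diagonal of $\Omega$ remains to be checked. We have $\PP(\Omega_{11}>C_0\mid\Lambda)=\PP(\sum_ia_i\xi_i^2>0)$, where $a_i=\lambda_i-C_0$ and the $\xi_i$ are independent standard normal. Here $\sum_ia_i\le-cN$ and $\sum_ia_i^2\le C\lambda N$. For $u>0$ with $u\max_i|a_i|\le1/4$, the probability is at most $\exp(u\sum_ia_i+2u^2\sum_ia_i^2)$. Taking $u$ to be a small multiple of $1/\lambda$ gives $e^{-cN/\lambda}$. A union bound over units and clusters completes the proof.
\end{proof}

Fix an arithmetic progression $x_0<\dots<x_{\kb}$ in $(c_0,L)$, with step $h$ and mean one.

\begin{lemma}\label{lem:spectra}
Let $k\ge2$ and $0<\tau<\tau_k$ be fixed. Suppose that $\lambda\to\infty$ and $\lambda^k\le\tau N$. There are spectra $\Lambda_0$ and $\Lambda_1$, both of trace $N$, such that:
\begin{enumerate}
\item[(i)] one entry of $\Lambda_1$ equals $\lambda$, and all other entries of both spectra lie in $[c_0,L]$;
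\item[(ii)] $\tr\Lambda_1^j=\tr\Lambda_0^j$ for $j\le k$, and $|\tr\Lambda_1^j-\tr\Lambda_0^j|\le C\lambda^j$ for all $j>k$, with $C$ independent of $j$;
\item[(iii)] each spectrum contains at least $cN$ copies of each $x_i$.
\end{enumerate}
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:spectra}}]
We use the following theorem on canonical moments \citep{skibinsky1967}; see \citet[Chapter 1]{dette1997}. For any $\pi_1,\dots,\pi_{k-1}\in(0,1)$, there is a law on $[0,1]$ with mean $\pi_1$ such that the $k$-th moments of the laws sharing its first $k-1$ moments fill a closed interval of length $\prod_{i<k}\pi_i(1-\pi_i)$.

Take $\pi_1=(1-c_0)/(L-c_0)$ and $\pi_i=1/2$ for $i\ge2$, and map $[0,1]$ onto $[c_0,L]$. We obtain two laws with mean one whose first $k-1$ moments agree and whose $k$-th moments differ by $\tau_k$. By Carath\'eodory's theorem, they may be taken finitely supported. Fix $\tau'\in(\tau,\tau_k)$ and distinct points $y_1,\dots,y_k\in(c_0,L)$ with mean one. Mix each law, with weight $\tau'/\tau_k$, with the uniform law on these points. This gives laws $\mu_0,\mu_1$ with mean one, the same first $k-1$ moments, and $\int x^kd\mu_0-\int x^kd\mu_1=\tau'$.

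Let $n=\lceil\lambda^k/\tau'\rceil$. Form one list of $n$ numbers with multiplicities within $O(1)$ of $n\mu_0$. Form a second list from $\lambda$ and $n-1$ numbers with multiplicities within $O(1)$ of $n\mu_1$. Since $\lambda^k/n\to\tau'$ and $\lambda^j/n\to0$ for $j<k$, the $j$-th power sum of either list is $n\int x^jd\mu_0+o(n)$ for $j\le k$.

For a small fixed $\delta>0$, shift $\lfloor\delta n\rfloor$ copies of each $y_i$ by $z_i$. The $j$-th power sum changes by $\lfloor\delta n\rfloor\sum_i\{(y_i+z_i)^j-y_i^j\}$. The Jacobian $(jy_i^{j-1})_{i,j\le k}$ is invertible. By the inverse function theorem, shifts $z_i=o(1)$, chosen separately for the two lists, make these power sums exactly $n\int x^jd\mu_0$.

Finally, append to both lists the same $N-n\ge cN$ numbers: equally many copies of each $x_i$, and at most $\kb$ ones. For $j>k$, the power sums differ by at most $\lambda^j+nL^j\le C\lambda^j$.
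\end{proof}

\begin{proposition}\label{prop:hellinger}
Let $k\ge3$, $\lambda\to\infty$, $\lambda^{k-1}=o(N)$ and $\lambda\le N^{1/2-\delta}$ for a fixed $\delta>0$. Take $\Lambda_0,\Lambda_1$ from Lemma~\ref{lem:spectra}, with $k-1$ in place of $k$. The squared Hellinger distance between the laws of their Gram matrices is at most $C\lambda^{2k}/N^k$.
\end{proposition}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:hellinger}}]
We work in the space of symmetric $T\times T$ matrices, of dimension $d=T(T+1)/2$, with the Frobenius norm. Let $f_i$ be the density of $\tilde W=(W-NI)/(2\sqrt N)$ under $\Lambda_i$, and put $\Psi_i(S)=\E\exp\{\tr(S\tilde W)\}$. Let $\omega=\lambda^k/N^{k/2}$ and $v=\tr\Lambda_0^2/(2N)\in[1/2,L/2]$. For complex symmetric $S$ with $\|S\|\le2\log N$,
\[
\log\Psi_i(S)=\sum_{j\ge2}\frac{\tr\Lambda_i^j\,\tr S^j}{2jN^{j/2}}.
\]
Therefore, uniformly in this range,
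\begin{equation}\label{eq:Psi}
\log\Psi_0(S)=\tfrac v2\tr S^2+o(1),\qquad
|\log\Psi_1(S)-\log\Psi_0(S)|\le C\omega\|S\|^k=o(1).
\end{equation}

Let $S_1,S_2$ be real symmetric with $\|S_1\|\le\log N$. For an entry $\lambda_l$ of $\Lambda_i$, put $B_l=(I-\lambda_lS_1/\sqrt N)^{-1/2}=I+o(1)$. Then
\[
\frac{|\Psi_i(S_1+\ii S_2)|}{\Psi_i(S_1)}=\prod_l\Big|\det\Big(I-\frac{\ii\lambda_lB_lS_2B_l}{\sqrt N}\Big)\Big|^{-1/2}\le\Big(1+\frac{c\|S_2\|^2}N\Big)^{-N/4}.
\]
The integral of the last expression over $\|S_2\|>\log N$ is at most $Ce^{-c\log^2N}=o(\omega)$.

For $\|x\|\le\frac12\log N$, take $S_1=x/v$ in the inversion formula
\[
f_i(x)=(2\pi)^{-d}\int\Psi_i(S_1+\ii S_2)\,e^{-\tr\{(S_1+\ii S_2)x\}}\,dS_2 .
\]
With $S=S_1+\ii S_2$, we have $\frac v2\tr S^2-\tr(Sx)=-\|x\|^2/(2v)-v\|S_2\|^2/2$. Thus \eqref{eq:Psi} gives
\[
f_0(x)\ge ce^{-\|x\|^2/(2v)},\qquad
|f_1(x)-f_0(x)|\le C\omega(1+\|x\|)^ke^{-\|x\|^2/(2v)} .
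\]
The integral of $(f_1-f_0)^2/f_0$ over this ball is at most $C\omega^2$. By \eqref{eq:Psi} and Chernoff's bound in each coordinate, both laws give its complement probability at most $Ce^{-c\log^2N}=o(\omega^2)$.
\end{proof}

The exponential lower bound rests on a division lemma. In Model $r$, let $\mathcal B$ be the algebra of real polynomials in $z_1,\dots,z_T$ in which every nonzero exponent is at least $r$. Let $\mathcal R$ be its subalgebra of symmetric polynomials. Write $\|F\|_1$ for the sum of the absolute values of the coefficients of $F$. The completion $\bar{\mathcal R}$ of $\mathcal R$ in this norm is a Banach algebra containing $p_j=p_j(z)$ for all $j\ge r$. Put $J=\{m+1,\dots,\kb\}$, which is empty in Model 1, and $J_0=J\cup\{0\}$.

\begin{lemma}\label{lem:division}
There is $C_1\ge1$, depending only on $T$, with the following property. Suppose that $w_r,\dots,w_{\kb}\in\bar{\mathcal R}$ satisfy $\|w_j-p_j\|_1\le1/C_1$. Then every $F\in\bar{\mathcal R}$ can be written as
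\[
F=a_0+\sum_{j\in J}a_jw_j+\sum_{j=r}^mw_jF_j,\qquad
\sum_{j\in J_0}|a_j|+\sum_{j=r}^m\|F_j\|_1\le C_1\|F\|_1,
\]
with $a_j\in\mathbb R$ and $F_j\in\bar{\mathcal R}$.
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:division}}]
\emph{Step 1: High degrees.}
The $T$ polynomials $p_r,\dots,p_m$ have no common zero in $\mathbb C^T$ other than $0$. Indeed, suppose that such a zero has distinct nonzero coordinates $y_i$ with multiplicities $n_i$. Then $\sum_i(n_iy_i^r)y_i^j=0$ for $0\le j<T$, which contradicts the invertibility of a Vandermonde matrix.

For $r=1$, $\mathcal B\otimes\mathbb C$ is the coordinate ring of $\mathbb C^T$. For $r=2$, it is the coordinate ring of the product of $T$ copies of the curve $\{(z^2,z^3):z\in\mathbb C\}$. By the Nullstellensatz, and after taking real parts, there are $D\ge r$ and $g_{tj}\in\mathcal B$ with $z_t^D=\sum_{j=r}^mp_jg_{tj}$ for every $t$.

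Each monomial in $\mathcal B$ of degree at least $T(D+r)$ is some $z_t^D$ times a monomial in $\mathcal B$. It therefore has the form $\sum_{j=r}^mp_jF_j$ with $F_j\in\mathcal B$ and $\sum_j\|F_j\|_1\le C$. Averaging over permutations of the variables does not increase the norm. Hence any $F\in\bar{\mathcal R}$ with no terms of degree below $T(D+r)$ equals $\sum_{j=r}^mp_jF_j$, with $F_j\in\bar{\mathcal R}$ and $\sum_j\|F_j\|_1\le C\|F\|_1$.

\medskip\noindent\emph{Step 2: Low degrees.}
Let $\mathcal I$ be the ideal of $\mathcal R$ generated by $p_r,\dots,p_m$. We claim that $1$ and $p_j$, $j\in J$, span $\mathcal R/\mathcal I$. For $r=1$, this follows from $\mathcal R=\mathbb R[p_1,\dots,p_T]$.

Let $r=2$. We use the Cohen--Macaulay criterion: a finitely generated connected graded algebra that is free over the subalgebra generated by one homogeneous system of parameters is free over that generated by any other \citep[Section 3]{stanley1979}. The algebra $\mathcal B$ is free over $\mathbb R[z_1^2,\dots,z_T^2]$, with basis $\prod_{t\in A}z_t^3$, $A\subseteq\{1,\dots,T\}$. By Step 1, $p_2,\dots,p_{T+1}$ is also a homogeneous system of parameters. So $\mathcal B$ is free of finite rank over the polynomial algebra $\mathcal A=\mathbb R[p_2,\dots,p_{T+1}]$. Symmetrization makes $\mathcal R$ a graded direct summand of this module, so $\mathcal R$ is also free over $\mathcal A$.

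As $d\to\infty$, the parts of $\mathcal R$ and $\mathcal A$ of degree at most $d$ have dimensions asymptotic to $d^T/(T!)^2$ and $d^T/\{T!(T+1)!\}$, respectively. The rank is the ratio of these quantities. Therefore $\dim\mathcal R/\mathcal I=T+1$.

The products $p_\mu=\prod_ip_{\mu_i}$, over partitions $\mu$ with at most $T$ parts, all at least two, form a basis of $\mathcal R$. This holds because they are triangular with respect to the monomial symmetric polynomials with the same indices. Let $j\in J$. The part of $\mathcal I$ of degree $j$ is spanned by products $p_\mu$ having at least two parts, all at least two. Since $j\le2T+1$, these have at most $T$ parts, so they are basis elements other than $p_j$. Thus $p_j\notin\mathcal I$. The $T+1$ elements $1$ and $p_j$, $j\in J$, have distinct degrees and are nonzero in $\mathcal R/\mathcal I$. They therefore form a basis, which proves the claim.

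\medskip\noindent\emph{Step 3: Perturbation.}
The symmetric polynomials of degree below $T(D+r)$ form a finite-dimensional space. Steps 1 and 2 thus prove the assertion for $w_j=p_j$, with some constant $C_1/2$. Replacing each $p_j$ by $w_j$ in that decomposition leaves a remainder of norm at most $\|F\|_1/2$. Decompose the remainder in the same way, continue, and sum the geometric series.
\end{proof}

\begin{proposition}\label{prop:imitation}
Suppose that $\lambda\to\infty$ and $N/\lambda^m\ge N^\delta$ for a fixed $\delta>0$. If $\kb\ge2$, suppose also that $\lambda^{\kb}\le\tau N$ for a fixed $\tau<\tau_{\kb}$. There are two priors on admissible spectra, one with largest entry at most $L$ and one with largest entry at least $\lambda$, under which the laws of $W$ are within total variation distance $\exp(-cN/\lambda^m)$.
\end{proposition}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:imitation}}]
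First let $\kb=1$, so that $r=T=m=1$. Consider $\epsilon=u+(2\lambda/N)^{1/2}\xi_0\xi$, where $u,\xi\in\mathbb R^N$ and $\xi_0\in\mathbb R$ are independent and standard Gaussian. Given $\xi_0$, this vector is Gaussian with all eigenvalues equal to $1+2\lambda\xi_0^2/N$. Given $\xi$, it is Gaussian with spectrum $(1+2\lambda\|\xi\|^2/N,1,\dots,1)$. These two priors give the same law of $W$. Condition the first on $1+2\lambda\xi_0^2/N\le\min\{L,(1+C_0)/2\}$, and the second on $N/2\le\|\xi\|^2\le2N$. The excluded events have probability at most $e^{-cN/\lambda}$, which proves this case.

Now let $\kb\ge2$, so that $m\ge2$. Take $\Lambda_0,\Lambda_1$ from Lemma~\ref{lem:spectra} with $k=\kb$.

\medskip\noindent\emph{Step 1: Moves on spectra.}
For $r\le j\le\kb$, let \emph{move $j$} change the multiplicity of $x_i$ by $(-1)^{j-i}\binom ji$ for $0\le i\le j$. It preserves the number of entries and all power sums of order below $j$. In Model 2, it therefore preserves the trace. By \eqref{eq:Phi}, it multiplies $\Phi_\Lambda$ by $e^{A_j}$, where
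\begin{equation}\label{eq:A}
A_j(s)=\gamma_jp_j(s)+\sum_{d>j}\gamma_{jd}\,p_d(s),\qquad
\gamma_j=\tfrac12(j-1)!\,h^j,\qquad|\gamma_{jd}|\le2^jL^d .
\end{equation}
Put $n=\lfloor\delta_0N\rfloor$ and $b_j=\lfloor\delta_0\lambda^j\rfloor$ for $j\in J$, where $\delta_0>0$ is a small constant. For $u=(u_r,\dots,u_m)\in\mathbb Z^T$ and $j\in J_0$, form $\Lambda_i(u,j)$ from $\Lambda_i$ as follows. Apply move $l$ exactly $u_l$ times for $r\le l\le m$, reversing it if $u_l<0$. Then, if $j\ne0$, apply move $j$ exactly $b_j$ times.

Since $b_j\le\delta_0\tau N$, Lemma~\ref{lem:spectra}(iii) lets us fix $\delta_0$ so that all these spectra are well defined and admissible for $\|u\|_\infty\le2n$. Every $\Lambda_0(u,j)$ has entries at most $L$, and every $\Lambda_1(u,j)$ contains $\lambda$.

\medskip\noindent\emph{Step 2: Expansion in the moves.}
Let $\kappa\ge2$ be a large constant, and put $\ell=\kappa\lambda$. Substitute $s=z/\ell$ and regard the resulting series as elements of $\bar{\mathcal R}$. Until $\kappa$ is fixed in Step 3, constants do not depend on it. Put $E_0=1$ and $E_j=e^{b_jA_j}$ for $j\in J$, and define
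\[
w_j=\frac{\ell^j}{\gamma_j}(e^{A_j}-1)\quad(r\le j\le m),\qquad
w_j=\frac{\ell^j}{b_j\gamma_j}(E_j-1)\quad(j\in J).
\]
For $j\in J$, we have $b_j/\ell^j\asymp\kappa^{-j}$. By \eqref{eq:A}, $\|w_j-p_j\|_1\le C/\kappa$ for $r\le j\le\kb$. Hence Lemma~\ref{lem:division} applies when $\kappa$ is large.

Let $\Gamma=\Phi_{\Lambda_1}/\Phi_{\Lambda_0}$. By \eqref{eq:Phi} and Lemma~\ref{lem:spectra}(ii), $\log\Gamma\in\bar{\mathcal R}$ and $\|\log\Gamma\|_1\le C\kappa^{-\kb-1}$. Thus
\[
F=(\Gamma-1)\sum_{j\in J_0}E_j\qquad\text{satisfies}\qquad\|F\|_1\le C\kappa^{-\kb-1}.
\]
Apply Lemma~\ref{lem:division} to $F$, then to each resulting $F_j$, and so on for $K$ rounds. Afterwards, write each $w_j$, $j\in J$, as a combination of $E_j$ and $E_0$. This costs a factor of at most $C\kappa^{\kb}$ in the coefficients. With $w^\nu=\prod_{l=r}^mw_l^{\nu_l}$, we obtain
\begin{equation}\label{eq:expansion}
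F=\sum_{|\nu|<K}\sum_{j\in J_0}a_{\nu j}w^\nu E_j+R_K,\qquad
\sum_{|\nu|=i}\sum_{j\in J_0}|a_{\nu j}|\le\frac{C_2^{i+1}}\kappa .
\end{equation}
Here $C_2\ge1$ is a constant, and $R_K=\sum_{|\nu|=K}w^\nu F_\nu$ with $\sum_\nu\|F_\nu\|_1\le C_2^K$. Each $w_l$ vanishes at $0$ and has norm at most $T+1$. Therefore
\begin{equation}\label{eq:remainder}
|R_K(z)|\le2^{-K}\qquad\text{if }\max_t|z_t|\le\eta:=\frac1{2(T+1)C_2}.
\end{equation}

\medskip\noindent\emph{Step 3: Weights.}
Let $f(x)=(1-x^2)_+^{2K}$, and let $q$ be the probability on $\mathbb Z^T$ proportional to $\prod_lf(u_l/n)$. Its normalizing sum is at least one. With $e_l$ the unit vector for coordinate $l$, define
\[
D_lq(u)=\frac{\ell^l}{\gamma_l}\{q(u-e_l)-q(u)\},\qquad
\hat q=\sum_uq(u)\exp\Big(\sum_{l=r}^mu_lA_l\Big).
\]
Shifting the index of summation gives $\widehat{D^\nu q}=w^\nu\hat q$, where $D^\nu=\prod_lD_l^{\nu_l}$.

We next bound $D^\nu q$ for $|\nu|<K$, assuming $K\le n/4$. By the Leibniz rule,
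\[
|f^{(i)}(x)|\le(4K)^i(1-x^2)_+^{2K-i},\qquad i<K .
\]
An $i$-th backward difference of $f$ at $x$, with step $1/n$, equals $n^{-i}f^{(i)}(x')$ for some $x'$ with $|x'-x|\le i/n\le1/4$. If $|x|\le1/2$, then $(1-x'^2)^{2K-i}\le C^ie^{CKi/n}f(x)$, so the difference is at most $(CK/n)^if(x)$ in absolute value. If $|x|>1/2$, then $|x'|\ge1/4$, and it is at most $(4K/n)^i(15/16)^K$.

Let $\mathcal U=\{u:\|u\|_\infty\le n/2\}$. Put $\bar q=q$ on $\mathcal U$ and $\bar q=(15/16)^K$ elsewhere. Multiplying the bounds over coordinates gives
\[
|D^\nu q(u)|\le(C_3K\ell^m/n)^{|\nu|}\,\bar q(u),
\]
and $D^\nu q$ vanishes for $\|u\|_\infty>2n$.

Now fix $\kappa\ge2C_2$ large enough for Step 2, and set $K=\lfloor n/(2C_2C_3\ell^m)\rfloor$. Then $K\asymp N/\lambda^m$, and $K\le n/4$ for large $N$. For $j\in J_0$, define the signed weights
\[
q_j=q+\sum_{|\nu|<K}a_{\nu j}D^\nu q .
\]
By \eqref{eq:expansion}, $|q_j-q|\le(2C_2/\kappa)\bar q\le\bar q$. Consequently,
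\begin{equation}\label{eq:positive}
q_j\ge0\text{ on }\mathcal U,\qquad
\sum_{u\notin\mathcal U}|q_j(u)|\le N^Ce^{-cK},\qquad
\sum_u|q_j(u)|\le3 .
\end{equation}

\medskip\noindent\emph{Step 4: Comparison of the mixtures.}
The alternative prior gives weight $q(u)/|J_0|$ to $\Lambda_1(u,j)$. Compare it with the signed measure that gives weight $q_j(u)/|J_0|$ to $\Lambda_0(u,j)$. By \eqref{eq:expansion}, the respective averages of $\Phi_\Lambda$ are
\[
\frac{\Phi_{\Lambda_0}\hat q}{|J_0|}\Big(\sum_{j\in J_0}E_j+F\Big)
\qquad\text{and}\qquad
\frac{\Phi_{\Lambda_0}\hat q}{|J_0|}\Big(\sum_{j\in J_0}E_j+F-R_K\Big).
\]
At imaginary arguments, $\Phi_{\Lambda_0}\hat q$ is a characteristic function, so its modulus is at most one. By \eqref{eq:remainder}, the Fourier transforms of the two mixtures for $W/2$ differ by at most $2^{-K}$ at every $S$ with Frobenius norm $\|S\|\le\eta/\ell$.

All entries of all the spectra are at least $c_0$. Hence both transforms are bounded in modulus by $3(1+c_0^2\|S\|^2)^{-N/4}$ for every $S$. The integral of this bound over $\|S\|>\eta/\ell$ is at most $Ce^{-cN/\ell^2}\le Ce^{-cK}$, since $m\ge2$. By Fourier inversion, the two densities differ uniformly by at most $Ce^{-cK}$.

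Under each spectrum, $\|W\|\le\tr W\le N\|\Xi\|^2$, which exceeds $2TN^2$ with probability at most $e^{-cN}$. The ball of radius $2TN^2$ has volume at most $N^C$. The $L^1$ distance between the mixtures is therefore at most $N^Ce^{-cK}$. In particular, the total mass of the signed measure is within this distance of one.

Finally, restrict the signed measure to $u\in\mathcal U$ and normalize it. By \eqref{eq:positive}, this gives a probability measure, our null prior, and changes the distance by at most $N^Ce^{-cK}$. Since $K\ge cN^\delta$, the polynomial factors can be absorbed in the exponent.
\end{proof}

\subsection*{Proofs of the main results}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
(a) We have $2\le k\le\kb$ and $\lambda^k/N\to\infty$. Proposition~\ref{prop:test} gives the upper bound. The lower bound is trivial for $\beta>1/2$. Suppose that $\beta<1/2$ and that $1/\beta$ is not an integer. Then $k\ge3$ and $\lambda^{k-1}=o(N)$. Apply Proposition~\ref{prop:hellinger} to each cluster, with $N_g$ in place of $N$. Squared Hellinger distance is subadditive over products, so $\Delta^2\le CG\lambda^{2k}/N^k$ in Lemma~\ref{lem:reduction}. The risk therefore exceeds $\alpha$ for $G\le cN^k/\lambda^{2k}$, if $c$ is small enough.

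(b) Here $\lambda^{\kb}=o(N)$ and $m\beta\le\kb\beta<1$, so Proposition~\ref{prop:imitation} applies to each cluster. By Lemma~\ref{lem:reduction}, every test has risk at least $1-CGN\exp(-cN/\lambda^m)$. This proves the lower bound. The upper bounds follow from Proposition~\ref{prop:expupper}. For even $T$ in Model 2, we use the test for the larger Model 1.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:sharp}}]
Put $k=2T+1$. Since $N/\lambda^m\asymp N^{T/(2T+1)}$, part (b) follows from Proposition~\ref{prop:imitation} and Lemma~\ref{lem:reduction}. Since $N^k/\lambda^{2k}\asymp N^{2T-1}$, the lower bound in (a) follows from Proposition~\ref{prop:hellinger} and Lemma~\ref{lem:reduction}.

For the upper bound, let $y(x)=2(x-c_0)/(L-c_0)-1$ and $y_1=y(1)$. For $x\in[c_0,L]$, write $y(x)=\cos\varphi$ and define
\[
P(x)=\frac{(L-c_0)^k}{4^{2T}}\Big[\cos\big((T+\tfrac12)\varphi\big)-y_1\cos\big((T-\tfrac12)\varphi\big)\Big]^2 .
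\]
The ratio $\cos((j+\frac12)\varphi)/\cos(\varphi/2)$ is a polynomial of degree $j$ in $\cos\varphi$, with leading coefficient $2^j$. Also, $\cos^2(\varphi/2)=(x-c_0)/(L-c_0)$. Hence $P$ extends to a monic polynomial of degree $k$, equal to $x-c_0$ times a square. In particular, $P\ge0$ on $[c_0,\infty)$. Under $H_1$, therefore,
\[
\tr P(\Omega_g)\ge\inf_{x\ge\lambda}P(x)=(\tau+o(1))N .
\]

The expression in square brackets is the real part of $e^{\ii(T-1/2)\varphi}(e^{\ii\varphi}-y_1)$. On $[c_0,L]$, this gives
\[
P(x)\le\frac{(L-c_0)^k}{4^{2T}}\{1+y_1^2-2y_1y(x)\}.
\]
The right side is affine in $x$. Its value at $x=1$ is $(L-c_0)^k4^{-2T}(1-y_1^2)=\tau_k$. The eigenvalues of $\Omega_g$ have mean one, so $\tr P(\Omega_g)\le\tau_kN$ under $H_0$.

Write $P(x)=\sum_{j=0}^kP_jx^j$, and put $\hat t_0=\hat t_1=N$. Reject if $\hat\rho>M\rho_0$ or $\sum_jP_j\hat t_j>(\tau+\tau_k)N/2$. On the event in Lemma~\ref{lem:est}, the first condition fails under $H_0$. Whenever it fails, $\rho\le M^2\rho_0$, and
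\[
\Big|\sum_jP_j\hat t_j-\frac1G\sum_g\tr P(\Omega_g)\Big|\le\frac{CN^{k/2}}{\sqrt G}.
\]
This is at most $(\tau-\tau_k)N/4$ once $G\ge C'N^{k-2}$. The test then has risk at most $\alpha$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:ab}}]
If $b>a+(1-a)/\kb$, then $\kb\ge2$ and $\lambda^{\kb}/(NL^{\kb-1})\to\infty$. Since $M$ does not depend on $L$, Proposition~\ref{prop:test} with $k=\kb$ gives $G^*\le C\max\{1,(NL/\lambda^2)^{\kb}\}$.

Suppose that $b<a+(1-a)/\kb$. Let $n=\lfloor(1-c_0)N^{1-a}\rfloor$, and apply Proposition~\ref{prop:imitation} with $(N,L,\lambda)$ replaced by $(n,2,2N^{b-a})$. Its conditions hold because $\kb(b-a)<1-a$. Multiply the resulting spectra by $N^a/2$. For cluster $g$, append $N_g-n$ copies of the number $(N_g-nN^a/2)/(N_g-n)$, which lies in $[c_0,1]$.

The new spectra are admissible. Their largest entries are at most $N^a$ under the null prior and at least $N^b$ under the alternative prior. The new Gram matrix is $N^aW/2$ plus an independent matrix whose law is the same under both priors. Its two laws are thus within total variation distance $\exp(-N^c)$. Since $b<1$, Lemma~\ref{lem:reduction} gives $G^*\ge\exp(N^{c'})$.
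\end{proof}

\end{document}
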